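# Complete Families of Persistence Curves: Two Curves Determine a Persistence Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence curves, introduced by Chung and Lawson, summarize a persistence diagram by adding up a weight over the points alive at each time. We ask how many such curves are needed to determine the diagram when the weights are continuous functions of birth and death. The answer has three parts. First, one curve never suffices, whatever its weight. Second, two curves with explicit real-analytic weights determine every finite diagram, with no bound on its size and no genericity assumption. Third, for every $k\ge2$ there are $k$ stable curves whose inverse, on bounded diagrams with at most $n$ points, is Hölder continuous in the 1-Wasserstein distance with exponent $\frac12(e^{10}n)^{-1/(k-1)}$. The same curves work for all $n$. Hence logarithmically many curves come arbitrarily close to the exponent $1/2$, which cannot be exceeded with $n/2-1$ curves.

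## 1. Introduction

Topological data analysis records the shape of a data set in a persistence diagram. Most learning algorithms need their input in a vector space, so diagrams are usually replaced by functional summaries. Chung and Lawson [9] organized many of these into the framework of *persistence curves* (PCs). Their basic curves choose a weight $\psi(b,d)$ and report, at time $t$, the total weight of the points with $b\le t<d$. The Betti, life and midlife curves arise in this way, and the normalized and entropy curves are derived from them.

The analysis in [9] concerns stability: close diagrams should have close curves. We study the opposite direction. A curve is only a step function, and contributions from different points can merge or cancel at a shared endpoint. On the other hand, the framework lets us choose the weight and use several curves together. *Does some finite list of curves lose no information, and how short can the list be?*

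Earlier work on such inverse problems treats particular summaries. Ashley, Bjerkevik, Curry, Decker and Green [3] count the barcodes with a given Betti curve. The full sequence of persistence landscapes determines a diagram [7], but no fixed finite part of it does. Chung, Hull, Lawson and Pritchard [10] show that the Gaussian-smoothed Betti curve separates diagrams whose first births or last deaths differ.

More is known when the number of points is at most $n$. Such multisets are determined by $O(n)$ sums of continuous features [2]. The integral of a PC is a sum of this kind, so $O(n)$ curves suffice. These diagrams also embed bi-Lipschitzly into Hilbert space by a different construction [4]. To our knowledge, no finite family of curves with continuous weights $\psi(b,d)$ was known to determine all diagrams, and no lower bound valid for all weights was known.

Our main contribution is that the shortest list has length exactly two, together with a quantitative form of this statement.

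- **One curve never suffices** (Theorem 1). Every continuous weight confuses two diagrams with at most three distinct points each.
- **Two curves suffice** (Theorem 2). The weights can be taken explicit, positive and real-analytic.
- **The inverse can be made stable** (Theorem 3). An arbitrarily small $C^1$ perturbation of the Betti and life weights already has a Hölder inverse on bounded $n$-point diagrams, for every $n$. With $O(\varepsilon^{-1}\log n)$ curves the exponent is at least $1/2-\varepsilon$.
- **The value $1/2$ is a barrier** (Theorem 4). No family of at most $n/2-1$ Lipschitz weights exceeds it. For smooth weights the exponent is $O(n^{-1/2})$, however many curves are used.

The paper is organized as follows. Section 2 fixes notation and states the results that we quote. Section 3 defines complete families, shows that the nine Betti-, life- and midlife-based curves of [9] together are not complete, and describes curves through graphs. Section 4 treats a single curve. Section 5 constructs complete families and proves the inverse bounds. Section 6 discusses limitations and open questions.

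## 2. Background

Let $\Omega=\{(b,d)\in\mathbb R^2: b<d\}$. We call its elements points or **bars**. A **persistence diagram** is a finite multiset in $\Omega$, and $\mathcal D$ is the set of all diagrams. We write $\mathcal D_{n,M}$ for the diagrams with at most $n$ points, counted with multiplicity, and all coordinates in $[-M,M]$. On $\mathbb R^2$ and $\mathbb R^k$, the symbol $|\cdot|$ denotes the maximum norm.

The **1-Wasserstein distance** $W_1(C,D)$ is the least total displacement in a matching of $C$ with $D$, where points may also be matched to the diagonal. A **signed diagram** is a finite sum $\mu=\sum_p m_p\delta_p$ with $p\in\Omega$ and $m_p\in\mathbb Z$. Put
$$\operatorname{mass}(\mu)=\sum_p|m_p|,\qquad \|\mu\|_W=\sup_f\sum_p m_pf(p),$$
where $f$ ranges over the 1-Lipschitz functions on $\overline\Omega$ that vanish on the diagonal. Kantorovich duality gives $W_1(C,D)=\|C-D\|_W$; see [8].

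A family of $k$ **weights** is a map $\psi=(\psi_1,\dots,\psi_k):\Omega\to\mathbb R^k$. Its curves form the $\mathbb R^k$-valued step function
$$P_\psi\mu=\sum_{p=(b,d)}m_p\,\psi(p)\,\chi_{[b,d)}.$$
For a diagram $D$, the $i$-th coordinate is $P(D,\psi_i,\Sigma)$ in the notation of [9]. As for the Betti curve, the weights need not tend to zero at the diagonal.

For a positive scalar weight $\phi$, let $\Phi(D)=\sum_{p\in D}\phi(p)$. The **normalized** and **entropy** curves of [9] use the weights $\phi/\Phi$ and $-(\phi/\Phi)\log(\phi/\Phi)$. They are therefore equal to
$$\frac{P_\phi D}{\Phi(D)}\qquad\text{and}\qquad\frac{\log\Phi(D)\,P_\phi D-P_{\phi\log\phi}D}{\Phi(D)}.\tag{1}$$

Lipschitz weights give stable curves, as in [9, Theorem 1]. If $\psi$ is $L$-Lipschitz and $|\psi|\le B$ on $\Omega\cap[-M,M]^2$, then
$$\|P_\psi C-P_\psi D\|_1\le(2B+2ML)\,W_1(C,D)\qquad(C,D\in\mathcal D_{n,M}).\tag{2}$$
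Indeed, a matched pair $p,q$ contributes at most $(2B+2ML)|p-q|$, and a bar matched to the diagonal contributes at most $B(d-b)$.

Besides the Borsuk–Ulam theorem, we use two results from outside persistence theory.

**Browder's Theorem** [6]. *Let $Q\subset\mathbb R^m$ be nonempty, compact and convex, and let $f:[0,s_0]\times Q\to Q$ be continuous. Then $\{(s,\lambda):f(s,\lambda)=\lambda\}$ contains a connected set meeting both $\{s=0\}$ and $\{s=s_0\}$.*

We need the following consequence. Suppose $G:[0,s_0]\times[0,1]^2\to\mathbb R^2$ is continuous, with $G_i\le0$ when $\lambda_i=0$ and $G_i\ge0$ when $\lambda_i=1$. Then the zero set of $G$ contains a connected set meeting $\{s=0\}$ and $\{s=s_0\}$. To see this, let $f(s,\lambda)$ be the coordinatewise projection of $\lambda-G(s,\lambda)$ onto $[0,1]^2$. The sign conditions make its fixed points exactly the zeros of $G$.

**Wilkie's Theorem** [13] (see also [12]). *Let $H(z)=\sum_{j\ge1}z^j/a_j$, where the $a_j$ are nonzero integers such that, for every $l\ge1$, we have $|a_{j+1}|>|a_j|^{j^l}$ for all large $j$. If $z_1,\dots,z_N$ are distinct nonzero complex numbers, then $\mathbb Q(z_1,\dots,z_N,H(z_1),\dots,H(z_N))$ has transcendence degree at least $N$.*

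Wilkie's Theorem is used only in Theorem 2. Theorem 3 proves independently that two curves suffice.

## 3. Complete Families of Persistence Curves

**Definition 1.** A family $\psi:\Omega\to\mathbb R^k$ is **complete** if $P_\psi$ is injective on $\mathcal D$. Equivalently, $P_\psi\mu\ne0$ for every nonzero signed diagram $\mu$.

**Example 1.** The life curve has weight $d-b$. The diagrams $[(0,2)]$ and $[(0,1),(0,1),(1,2),(1,2)]$ both have life curve $2\chi_{[0,2)}$.

**Example 2.** No finite family of polynomial weights is complete. Suppose the family involves $k'$ monomials, and consider signed diagrams with endpoints in $\{0,\dots,N\}$. There are $\binom{N+1}2$ unknown multiplicities. The vanishing of the monomial curves amounts to $k'N$ homogeneous linear equations with integer coefficients. For $N\ge2k'$ there is a nonzero integer solution.

The logarithms in the entropy curves do not repair this defect, even on the range of values of 8-bit images.

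**Proposition 1.** *There are distinct nonempty diagrams with endpoints in $\{0,\dots,255\}$ that have the same Betti, life and midlife curves, and the same normalized and entropy versions of all three.*

*Proof.* Write $\ell=d-b$ and $u=b+d$. By (1), it suffices to find a nonzero signed diagram with
$$\sum_p m_p=\sum_p m_p\ell(p)=\sum_p m_pu(p)=0$$
whose curves vanish for the weights $1,\ell,u,\ell\log\ell$ and $u\log u$. Its positive and negative parts are then the required diagrams.

We have $\log\ell=\sum_r\operatorname{ord}_r(\ell)\log r$, where $r$ runs over the primes, and similarly for $u$. We may therefore replace the last two weights by the integer weights $\ell\operatorname{ord}_r(\ell)$ for $r<256$ and $u\operatorname{ord}_r(u)$ for $r<512$. Each weight imposes at most $255$ equations.

There are $31$, $54$ and $97$ primes below $128$, $256$ and $512$, respectively. For the $23$ primes between $128$ and $256$, the weight $\ell\operatorname{ord}_r(\ell)$ is supported on the bars with $\ell=r$. For the $43$ primes between $256$ and $512$, the weight $u\operatorname{ord}_r(u)$ is supported on the bars with $u=r$. Each of these supports has at most $127$ bars, and we set their multiplicities to zero. In total we impose at most
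$$3+255\,(3+31+54)+127\,(23+43)=30825$$
homogeneous integer equations on $\binom{256}2=32640$ unknowns. ∎

To handle arbitrary weights, we regard a signed diagram $\mu$ as a graph; a related graph appears in [7]. Its edges are the bars with $m_p\neq0$. Its vertex set $V(\mu)\subset\mathbb R$ consists of their endpoints, and $v(\mu)=\#V(\mu)$. We use the words *connected* and *component* in this sense. The jump of $P_\psi\mu$ at $x$ and its total variation are
$$\partial_\psi\mu(x)=\sum_{p=(x,d)}m_p\psi(p)-\sum_{p=(b,x)}m_p\psi(p),\qquad \operatorname{Var}_\psi(\mu)=\sum_x|\partial_\psi\mu(x)|.$$
The curve $P_\psi\mu$ vanishes exactly when $\operatorname{Var}_\psi(\mu)=0$. Both mass and variation are additive over components.

**Lemma 1.** *Let $\mu$ be a nonzero signed diagram.*

*(a) Suppose $\mu$ is connected and $T$ is a spanning tree. There are numbers $\sigma_{pq}\in\{0,\pm1\}$, independent of $\psi$, such that for every $p\in T$,*
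$$\Big|m_p\psi(p)+\sum_{q\notin T}\sigma_{pq}m_q\psi(q)\Big|\le\operatorname{Var}_\psi(\mu).$$

*(b) Let $\pi:V(\mu)\to\mathbb R$ be nondecreasing with $|\pi(x)-x|\le\epsilon$. Let $\pi\mu$ be obtained by applying $\pi$ to all endpoints, adding the multiplicities of equal bars, and discarding bars of length zero. Then $\|\mu-\pi\mu\|_W\le\epsilon\operatorname{mass}(\mu)$. If $\psi$ is $L$-Lipschitz, then*
$$\operatorname{Var}_\psi(\pi\mu)\le\sum_y\Big|\sum_{x\in\pi^{-1}(y)}\partial_\psi\mu(x)\Big|+2L\epsilon\operatorname{mass}(\mu)\le\operatorname{Var}_\psi(\mu)+2L\epsilon\operatorname{mass}(\mu).$$

*Proof.* For $A\subset V(\mu)$ we have
$$\sum_{x\in A}\partial_\psi\mu(x)=\sum_{p=(b,d)}\big(\chi_A(b)-\chi_A(d)\big)m_p\psi(p).\tag{3}$$
For (a), let $A$ be the vertex set of the component of $T-p$ that contains the birth of $p$. The only edge of $T$ contributing to (3) is $p$.

For (b), each bar moves by at most $\epsilon$, which gives the first bound. Now take $A=\pi^{-1}(y)$. Replacing $\psi(p)$ by $\psi(\pi p)$ in the contributing terms of (3) gives the jump of $P_\psi(\pi\mu)$ at $y$. Each bar contributes for at most two values of $y$, and each replacement costs at most $|m_p|L\epsilon$. ∎

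Part (a) suggests the answer to our question. On a connected graph with $v$ vertices, the vanishing of $k$ curves imposes $k(v-1)$ equations on $v$ real positions. The system is underdetermined for $k=1$, and overdetermined for $k\ge2$ and $v\ge3$. This count proves neither conclusion, as Example 2 shows for the second. The next two sections supply the proofs.

## 4. Analysis of a Single Curve

Let $I,I'$ be open intervals and let $\varphi:I\times I'\to\mathbb R$ be continuous. Later $\varphi$ will be the logarithm of the weight. Let $\Gamma=\log\mathbb Q_{>0}$, a dense subgroup of $\mathbb R$.

**Definition 2.** Let $r\ge2$. A **commensurable $2r$-cycle** consists of distinct $x_1,\dots,x_r\in I$ and distinct $y_1,\dots,y_r\in I'$ such that all the numbers $\varphi(x_i,y_i)$ and $\varphi(x_{i+1},y_i)$ lie in one coset of $\Gamma$. Here $x_{r+1}=x_1$.

These cycles are weighted versions of the switching components of discrete tomography [1]. We show that one of length four or six always exists.

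**Lemma 2.** *If there is no commensurable 4-cycle, then $\varphi$ is strictly monotone in each variable.*

*Proof.* We first claim that if $\varphi(a,\cdot)$ has a local extremum at $y_0$, not necessarily strict, then $\varphi(\cdot,y_0)$ is constant.

Suppose not. Replacing $\varphi$ by $-\varphi$ if needed, assume that the extremum is a maximum. By continuity, $\varphi(\cdot,y_0)$ is nonconstant on one component of $I\setminus\{a\}$. Choose $a_-,a_+$ in that component and $\gamma\in\Gamma$ such that
$$\varphi(a_-,y)<\varphi(a,y)+\gamma<\varphi(a_+,y)\tag{4}$$
at $y=y_0$. Choose $s_0>0$ so that (4) and $\varphi(a,y)\le\varphi(a,y_0)$ hold whenever $|y-y_0|\le s_0$. For $(s,\lambda)\in[0,s_0]\times[0,1]^2$ put
$$y=y_0-\lambda_1s,\qquad y'=y+s,\qquad x=a_-+\lambda_2(a_+-a_-),$$
$$G_1=\varphi(a,y')-\varphi(a,y),\qquad G_2=\varphi(x,y)-\varphi(a,y)-\gamma.$$
The sign conditions following Browder's Theorem hold. So there is a connected set $Z$ of zeros of $G$ that meets $\{s=0\}$ and $\{s=s_0\}$.

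The continuous function $w=\varphi(x,y')-\varphi(x,y)$ vanishes when $s=0$. Either it vanishes on all of $Z$, or it takes a nonzero value in $\Gamma$ somewhere on $Z$. In both cases some point of $Z$ has $s>0$ and $w\in\Gamma$. At that point $a,x$ and $y,y'$ form a commensurable 4-cycle. This contradiction proves the claim. The same claim holds with the variables exchanged.

Now suppose some $\varphi(a,\cdot)$ has a local extremum at $y_0$. Then $\varphi(\cdot,y_0)$ is constant, so it has a local extremum at every $x$. Hence every $\varphi(x,\cdot)$ is constant, and so $\varphi$ is constant. But then every 4-cycle is commensurable.

Thus no section in either variable has a local extremum. A continuous function on an open interval with no local extremum is injective, and hence strictly monotone. ∎

In the language of web geometry, the next proof first establishes Reidemeister's closure condition. It then follows the classical passage from that condition to Thomsen's hexagon [5]. We include the whole argument.

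**Lemma 3.** *If there is no commensurable 4-cycle, then there is a commensurable 6-cycle.*

*Proof.* By Lemma 2 and continuity, parallel sections of $\varphi$ are monotone in the same direction. Reflecting the variables and subtracting a constant do not affect the statement. We may therefore assume that $\varphi$ is strictly decreasing in $x$ and strictly increasing in $y$, and that $\varphi(x_0,y_0)=0$ at some point.

By strict monotonicity, the equation $\varphi(x,y)=c$ has a unique solution $y=Y(x,c)$ for $(x,c)$ near $(x_0,0)$. It likewise has a unique solution $x=X(y,c)$ for $(y,c)$ near $(y_0,0)$. Both solutions are continuous.

*Step 1: three corner values determine the fourth.* For $x$ in a small open interval $I_1\ni x_0$ and $|c_1|,|c_2|,|c_3|<\epsilon$, with $\epsilon$ small, define
$$y=Y(x,c_1),\qquad x'=X(y,c_2),\qquad y'=Y(x',c_3).$$
If the $c_i$ are distinct elements of $\Gamma$, then $x\ne x'$ and $y\ne y'$, so $\varphi(x,y')\notin\Gamma$. A continuous function of $x\in I_1$ that omits a dense set is constant. Such triples are dense, so for all triples $\varphi(x,y')$ is a function $F(c_1,c_2,c_3)$ independent of $x$.

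Put $h(x,z)=\varphi(x,Y(z,0))$. Choose $x_*>x_0$ in $I_1$ such that $|h|<\epsilon$ on $[x_0,x_*]^2$. The function $h$ vanishes on the diagonal, decreases strictly in $x$, and increases strictly in $z$. For all $x,x',z,z'\in[x_0,x_*]$,
$$h(x,z')=F\big(h(x,z),\,h(x',z),\,h(x',z')\big).\tag{5}$$

*Step 2: a grid.* For small $\eta>0$, define $x_0=t_0<t_1<\dots<t_N\le x_*$ by $h(t_i,t_{i+1})=\eta$, continuing as long as possible. For every $\tau>0$, the function $h$ is bounded away from zero on $\{z-x\ge\tau\}$. So the sequence terminates. For the same reason, as $\eta\to0$ its mesh tends to zero and $t_N\to x_*$.

The number $g_m=h(t_i,t_{i+m})$ does not depend on $i$. This is clear for $m=0,1$, and (5) gives the inductive step
$$h(t_i,t_{i+m+1})=F(g_m,g_{m-1},g_m).$$
Also, $g_m=h(x_0,t_m)$ is strictly increasing in $m$.

*Step 3: the hexagon.* Choose $x_0<u<u'<x_*$ with $h(x_0,u),h(x_0,u')\in\Gamma$. Take them so close to $x_0$ that $h(x_0,u')<h(u,x_*)$. For each $\eta$ choose indices $m,m'$ so that $t_m\to u$ and $t_{m'}\to u'$ as $\eta\to0$.

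For small $\eta$ we have $g_{m'}<h(t_m,t_N)=g_{N-m}$, so $m+m'<N$. Step 2 gives
$$h(t_m,t_{m+m'})=h(x_0,t_{m'}),\qquad h(t_{m'},t_{m+m'})=h(x_0,t_m).$$
A limit point $z$ of $t_{m+m'}$ therefore satisfies
$$h(u,z)=h(x_0,u'),\qquad h(u',z)=h(x_0,u)>0.$$
In particular $z>u'$. The triples $(x_0,u,u')$ and $(Y(u,0),Y(z,0),Y(u',0))$ form a 6-cycle on which $\varphi$ takes only the values $0$, $h(x_0,u)$ and $h(x_0,u')$. All three lie in $\Gamma$. ∎

**Theorem 1.** *Let $\psi:\Omega\to\mathbb R$ be continuous and let $U\subset\Omega$ be nonempty and open. There are distinct diagrams $C,D$ supported in $U$, each with at most three distinct points, such that $P_\psi C=P_\psi D$.*

*Proof.* If $\psi(p)=0$ for some $p\in U$, take $C=[p]$ and $D=[p,p]$. Otherwise choose a rectangle $I\times I'\subset U$. The sign of $\psi$ is constant on it. By Lemma 3, $\varphi=\log|\psi|$ has a commensurable $2r$-cycle with $r\le3$.

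There is then a real $c\neq0$ such that $c/\psi$ is a positive integer at all $2r$ points of the cycle. Let $C$ consist of the points $(x_i,y_i)$ and $D$ of the points $(x_{i+1},y_i)$, with multiplicities $c/\psi$. Both curves equal
$$c\sum_{i=1}^r\big(\chi_{[x_i,\infty)}-\chi_{[y_i,\infty)}\big).\qquad∎$$

**Remark 1.** If $\psi>0$, these diagrams have disjoint supports. Evaluating the common curve between the last birth and the first death gives $\Phi(C)=\Phi(D)$. So their normalized curves coincide as well.

**Remark 2.** Continuity and independence of $t$ are both needed. A weight whose values at different points are linearly independent over $\mathbb Q$ is complete, by Lemma 1(a). The time-dependent weight $e^{(b+d)t}$ is also complete: just after the smallest vertex $b$ of $\mu\neq0$, the curve is $e^{bt}\sum_dm_{(b,d)}e^{dt}$, which is not identically zero.

## 5. Complete Pairs and Inverse Bounds

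### 5.1. An explicit complete pair

**Theorem 2.** *Let $H(z)=\sum_{j\ge1}2^{-2^{j^2}}z^j$. For $p=(b,d)$ put $z_p=b+\mathrm i(d-b)$ and*
$$\psi_1(p)=1+\big(\operatorname{Re}H(z_p)\big)^2,\qquad\psi_2(p)=1+\big(\operatorname{Im}H(z_p)\big)^2.$$
*Then $(\psi_1,\psi_2)$ is complete.*

*Proof.* Suppose $P_\psi\mu=0$ with $\mu\ne0$. Passing to a component, assume $\mu$ is connected, with $v$ vertices, $E$ edges and a spanning tree $T$. A multiple of a single bar has a nonzero curve, so $v\ge3$.

Let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by the vertices and by the numbers $\psi_1(q),\psi_2(q)$ for the edges $q\notin T$. Its transcendence degree is at most
$$v+2(E-v+1)<2E.$$
By Lemma 1(a), $\mathbb F$ also contains $\psi_1(p)$ and $\psi_2(p)$ for $p\in T$. Hence, for every edge $p$, it contains $z_p$, $\overline{z_p}$, $H(z_p)$ and $H(\overline{z_p})=\overline{H(z_p)}$.

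The $z_p$ are distinct points of the open upper half-plane. So the $2E$ numbers $z_p,\overline{z_p}$ are distinct and nonzero. The integers $a_j=2^{2^{j^2}}$ satisfy $a_{j+1}=a_j^{2^{2j+1}}$, so Wilkie's Theorem applies. It gives transcendence degree at least $2E$, a contradiction. ∎

### 5.2. Perturbed curves

The preceding proof says nothing about diagrams whose curves are merely close. To control those, we perturb a given family at a sequence of scales. Obtaining Hölder inverses from random perturbations and the Borel–Cantelli lemma is an idea used by Hunt and Kaloshin [11]. There the target dimension must grow with the dimension of the set. Here the number of curves stays fixed, and the graph supplies the extra equations.

Fix $k\ge2$ and a Lipschitz family $\psi^0:\Omega\to\mathbb R^k$ with $|\psi^0|\ge1$. An example is the Betti and life pair $\psi^0=(1,d-b)$. Fix also $0<\theta\le1/4$ and a smooth $\zeta:\mathbb R^2\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^2$ and is supported in $(-1,1)^2$.

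Let $U_{j,z}$, for $j\ge1$ and $z\in\mathbb Z^2$, be independent and uniform on $[-1,1]^k$. We call $j$ the **level** of $U_{j,z}$. Define
$$\epsilon_j=e^{-j^2},\qquad\psi(p)=\psi^0(p)+\theta\sum_{j\ge1}\frac{\epsilon_j}{j^2}\sum_{z\in\mathbb Z^2}U_{j,z}\,\zeta\Big(\frac p{\epsilon_j}-z\Big).\tag{6}$$
Let $\psi^j$ be the truncation of (6) after level $j$.

At most four terms of each level are nonzero at any point. So the perturbation is $C^1$, with $C^1$-norm $O(\theta)$, and $\psi$ is $L$-Lipschitz for a deterministic $L$. In particular (2) applies. Moreover,
$$|\psi|\ge\tfrac12,\qquad|\psi-\psi^j|\le\epsilon_{j+1}\quad(j\ge1).\tag{7}$$

Now fix positive integers $n$ and $M$, and put $\Lambda=8n(1+L)$. Until the end of Section 5.3, implied constants depend only on $n,M,k,L,\theta$.

**Definition 3.** A **near-collision at level $j$** is a nonzero connected signed diagram $\nu$ of mass at most $2n$ such that its vertices lie in $[-M,M]$, any two of them are at least $3\epsilon_j$ apart, and $\operatorname{Var}_\psi(\nu)\le\Lambda\epsilon_{j+1}$.

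Near-collisions may occur. The next lemma limits how many levels can have one on a common set of vertices.

**Lemma 4.** *Almost surely there is $J_*$ such that the following holds for all $J\ge J_*$. Let $S\subset\{1,\dots,J\}$, and let $X\subset[-M,M]$ have at most $4n$ elements. If for each $j\in S$ we are given a near-collision $\nu_j$ at level $j$ with $V(\nu_j)\subset X$, then*
$$k\sum_{j\in S}(2j+1)\big(v(\nu_j)-1\big)\le\#X\cdot(J+1)^2+J^{3/2}.\tag{8}$$

*Proof.* Suppose (8) fails for a family with $\#X=N$. Round the points of $X$ down to the grid $\epsilon_{J+1}\mathbb Z$. Each $\nu_j$ becomes a signed diagram $\tilde\nu_j$ with the same graph and with vertices at least $2\epsilon_j$ apart. Lemma 1(b) and (7) give
$$\operatorname{Var}_{\psi^j}(\tilde\nu_j)\le(\Lambda+4nL+4n)\,\epsilon_{j+1}\le2\Lambda\epsilon_{j+1}\qquad(j\in S).\tag{9}$$

There are at most $(2M/\epsilon_{J+1}+2)^N$ choices for the rounded set. There are then $e^{O(J)}$ choices for $S$ and for the signed diagrams of mass at most $2n$ on that set. So the number of candidate rounded families is at most
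$$\exp\big(N(J+1)^2+O(J)\big).\tag{10}$$

Fix one candidate family, an index $j\in S$ and a spanning tree $T$ of $\tilde\nu_j$. For $p\in T$ choose $z(p)\in\mathbb Z^2$ with $|p/\epsilon_j-z(p)|\le\frac12$. The bump attached to $U_{j,z(p)}$ equals $1$ at $p$. It vanishes at every other bar $q$ of $\tilde\nu_j$, because $|p-q|\ge2\epsilon_j$. In particular the $z(p)$ are distinct.

Condition on all variables of level at most $j$ other than the $U_{j,z(p)}$ with $p\in T$. The values $\psi^j(q)$ for $q\notin T$ are now fixed. For $p\in T$, the value $\psi^j(p)$ is a fixed vector plus $\theta j^{-2}\epsilon_jU_{j,z(p)}$. By Lemma 1(a) and $|m_p|\ge1$, inequality (9) confines each $U_{j,z(p)}$ to a fixed ball of radius
$$R_j=2\Lambda\theta^{-1}j^2e^{-(2j+1)}.$$
Hence, given the levels below $j$, the $j$-th inequality in (9) has probability at most $R_j^{k(v(\tilde\nu_j)-1)}$.

That inequality involves no level above $j$, so these bounds multiply. For a candidate violating (8), the probability of (9) is therefore at most
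$$\exp\big(O(J\log J)-N(J+1)^2-J^{3/2}\big).$$
Multiply by (10) and sum over $N\le4n$. The statement fails at $J$ with probability at most $\exp(O(J\log J)-J^{3/2})$. This is summable in $J$, and the Borel–Cantelli lemma finishes the proof. ∎

Inequality (8) will force the number of vertices to grow from level to level. The rate comes from the following elementary estimate.

**Lemma 5.** *Let $0<s_0<s_1$, and let $w:[s_0,s_1]\to[3,4n]$ be a step function such that*
$$k\int_{s_0}^s(w-1)\le s\big(w(s)+\tfrac12\big)\qquad(s_0\le s\le s_1).$$
*Then $(s_1/s_0)^{k-1}\le4e^8n$.*

*Proof.* Put $\beta=(k+\frac12)/(k-1)\le\frac52$ and $u=w-\beta\ge\frac12$. Since $k(\beta-1)=\beta+\frac12\le3$, the hypothesis gives
$$y(s):=k\int_{s_0}^su-3s_0\le s\,u(s)\le4ns.$$
Thus $y'=ku\ge ky/s$ almost everywhere, and $y(s)/s^k$ is nondecreasing.

Let $s'=(1+8/k)s_0$. If $s_1\le s'$, the conclusion is immediate. Otherwise $y(s')\ge s_0$, and
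$$4ns_1\ge y(s_1)\ge s_0(s_1/s')^k\ge e^{-8}s_0(s_1/s_0)^k.\qquad∎$$

### 5.3. The inverse bound

**Theorem 3.** *Let $k\ge2$ and let $\psi$ be given by (6). Almost surely, for all $n$ and $M$ there is $K<\infty$ such that*
$$W_1(C,D)\le K\,\|P_\psi C-P_\psi D\|_1^{\alpha}\qquad(C,D\in\mathcal D_{n,M})\tag{11}$$
*with $\alpha=\frac12(e^{10}n)^{-1/(k-1)}$. In particular, $\psi$ is almost surely complete.*

*Proof.* It suffices to treat one pair of positive integers $n,M$. Take $J_*$ from Lemma 4. We will enlarge it by amounts that do not depend on $C$ and $D$. Let $\mu=C-D\ne0$ and $\delta=\|\mu\|_W\le2nM$.

*Step 1: good levels.* Call $j\ge1$ **good** if no two vertices of $\mu$ are at a distance in $[\epsilon_{j+1},3\epsilon_j]$. A number lies in at most two of these intervals, and $v(\mu)\le4n$. So fewer than $16n^2$ levels are not good.

At a good level, every subset of $V(\mu)$ splits into clusters of diameter less than $\epsilon_{j+1}$ that are more than $3\epsilon_j$ apart. To **collapse** a signed diagram with vertices in $V(\mu)$ at level $j$ means to send each cluster of its vertices to the least element of that cluster, as in Lemma 1(b).

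Let $J_0$ be the least integer with $J_0\ge J_*$ and $\epsilon_{J_0}\le\delta/(2n)$. Put $A=(4e^8n)^{1/(k-1)}$, and let $J_1$ be the least good level with $J_1^2>AJ_0^2$. We claim that
$$\|P_\psi\mu\|_1>\epsilon_{J_1}\epsilon_{J_1+1}.\tag{12}$$
In Steps 2 and 3 we suppose that (12) fails.

*Step 2: a nested sequence of near-collisions.* The curve $P_\psi\mu$ is constant on each gap between consecutive clusters at level $J_1$. These gaps are longer than $\epsilon_{J_1}$, so its norm there is at most $\epsilon_{J_1+1}$. It vanishes before the first cluster and after the last. The sum of the jumps in any cluster therefore has norm at most $2\epsilon_{J_1+1}$. By Lemma 1(b), the collapse of $\mu$ at level $J_1$ has variation at most
$$(8n+4nL)\,\epsilon_{J_1+1}\le\Lambda\epsilon_{J_1+1}.$$

For $\nu\ne0$ write $\varrho(\nu)=\|\nu\|_W/\operatorname{mass}(\nu)$. Start with $\mu$ and run downward through the good levels $j\in[J_0,J_1]$. At each one, collapse the current signed diagram and keep only a component $\nu_j$ that maximizes $\varrho$.

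This process never produces zero. A collapse does not increase mass. So if $\varrho>\epsilon_{j+1}$, Lemma 1(b) shows that the collapse at level $j$ is nonzero and lowers $\varrho$ by at most $\epsilon_{j+1}$. Passing to the best component does not lower $\varrho$, by the triangle inequality. Finally, at the start
$$\varrho(\mu)\ge\frac\delta{2n}\ge\epsilon_{J_0}>\sum_{j\ge J_0}\epsilon_{j+1}.$$

If $j<j'$ are consecutive good levels, then induction and Lemma 1(b) give
$$\operatorname{Var}_\psi(\nu_j)\le\Lambda\epsilon_{j'+1}+4nL\epsilon_{j+1}\le\Lambda\epsilon_{j+1}.$$
Thus each $\nu_j$ is a near-collision at level $j$, and $V(\nu_j)\subset V(\nu_{j'})$. By (7), a nonzero multiple of one bar has variation at least $1$. Taking $J_*$ large ensures $\Lambda\epsilon_{j+1}<1$, and so $v(\nu_j)\ge3$.

*Step 3: growth of the vertex count.* For $s\in[J_0^2,J_1^2]$, let $J=J(s)$ be the least good level with $(J+1)^2>s$. Then $J_0\le J\le J_1$ and $J=\sqrt s+O(1)$. Put $w(s)=v(\nu_{J(s)})$.

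For good $j$ we have $w=v(\nu_j)$ on $[j^2,(j+1)^2)$, wherever $w$ is defined. The intervals belonging to the other levels up to $J$ have total length $O(J)$. Apply Lemma 4 to the good levels in $[J_0,J]$, with $X=V(\nu_J)$. It gives
$$k\int_{J_0^2}^s(w-1)\le w(s)(J+1)^2+J^{3/2}+O(J)=s\,w(s)+O(s^{3/4}).$$
For large $J_*$ the error is at most $s/2$. Lemma 5 then gives $J_1^2\le AJ_0^2$, contrary to the choice of $J_1$. This proves (12).

*Step 4: the exponent.* We have $J_1\le\sqrt A\,J_0+O(1)$. Also $2A<1/\alpha$, because $4e^8<e^{10}$. Hence
$$2(J_1+1)^2\le(J_0-1)^2/\alpha+O(1).$$
By (12), there is $c>0$, independent of $C$ and $D$, with
$$\|P_\psi\mu\|_1^\alpha\ge c\,\epsilon_{J_0-1}.$$
If $J_0>J_*$, then $\epsilon_{J_0-1}>\delta/(2n)$ by minimality. If $J_0=J_*$, then $\epsilon_{J_0-1}\ge\epsilon_{J_*-1}\,\delta/(2nM)$. In both cases (11) follows. ∎

### 5.4. Bounds on the exponent

The exponent in Theorem 3 is below $1/2$, and the perturbation in (6) is only guaranteed to be $C^1$. The next result explains both features.

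**Theorem 4.** *Suppose $\psi:\Omega\to\mathbb R^k$ satisfies (11) for some $n$ and some $M,K,\alpha>0$.*

*(a) If $\psi$ is locally Lipschitz and $n\ge2k+2$, then $\alpha\le1/2$.*

*(b) If $\psi$ is $C^\infty$ and $n\ge2r^2$ for an integer $r\ge1$, then $\alpha\le1/(r+1)$, whatever $k$ is.*

*Proof.* Fix $-M<b_0<d_0<M$ and let $\rho\to0^+$.

(a) For $z\in\mathbb R^{k+1}$ with $|z|=1$, let $C_z$ consist of the $2k+2$ points
$$\big(b_0,\ d_0+\rho(4i+z_i)\big),\qquad\big(b_0+\rho,\ d_0+\rho(4i-z_i)\big),\qquad i=1,\dots,k+1.$$
The Borsuk–Ulam theorem gives a $z$ with $\sum_{p\in C_z}\psi(p)=\sum_{p\in C_{-z}}\psi(p)$. The curves of $C_z$ and $C_{-z}$ then agree on $[b_0+\rho,d_0)$. So they differ only on a set of length $O(\rho)$.

The two diagrams have the same multisets of births and of deaths, and hence the same Betti curve. The difference of their curves is therefore unchanged when $\psi$ is replaced by $\psi-\psi(b_0,d_0)$. It follows that this difference is $O(\rho)$ pointwise and $O(\rho^2)$ in $L^1$.

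Choose $i$ with $|z_i|=1$. The point $(b_0,d_0+\rho(4i+z_i))$ is at distance at least $\rho$ from $C_{-z}$ and from the diagonal. So $W_1(C_z,C_{-z})\ge\rho$, and (11) forces $\alpha\le1/2$.

(b) Let $Q$ be a polynomial of degree $r$ with $r$ simple roots in $(0,1)$. For a small fixed $\tau>0$, let $\omega$ equal $1$ at the roots of $Q-\tau$, equal $-1$ at the roots of $Q+\tau$, and vanish elsewhere. Newton's identities give $\sum_x\omega(x)x^l=0$ for $0\le l<r$. Put
$$\mu=\sum_{x,y}\omega(x)\omega(y)\,\delta_{(b_0+\rho x,\ d_0+\rho y)}.$$
Its positive and negative parts have $2r^2$ points each, and $\|\mu\|_W\ge c\rho$ for some $c>0$.

On $[b_0,b_0+\rho)$, Taylor expansion in the death variable gives $P_\psi\mu=O(\rho^r)$. On $[d_0,d_0+\rho)$, expansion in the birth variable gives the same bound. Between these intervals $P_\psi\mu=O(\rho^{2r})$, because $\mu$ annihilates all polynomials of total degree below $2r$. Thus $\|P_\psi\mu\|_1=O(\rho^{r+1})$, and (11) forces $\alpha\le1/(r+1)$. ∎

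Let $\alpha^*(k,n)$ be the supremum of the exponents for which some family of $k$ Lipschitz weights satisfies (11) on $\mathcal D_{n,1}$. Theorems 3 and 4(a), with the inequality $e^{-x}\ge1-x$, give the following.

**Corollary 1.** *For $2\le k\le n/2-1$,*
$$\frac12-\frac{10+\log n}{2(k-1)}\le\alpha^*(k,n)\le\frac12.$$
*In particular, $\alpha^*(k,n)\to1/2$ in this range whenever $k/\log n\to\infty$.*

## 6. Limitations and Conclusion

Exactly two curves with continuous weights are needed to determine all finite persistence diagrams. Further curves improve the inverse bound of Theorem 3. Once their number is much larger than $\log n$, the optimal exponent is essentially $1/2$, and it stays there up to $n/2-1$ curves.

These results concern exact curves. Sampling on a mesh loses more information, and the constant $K$ in (11) is not explicit, so we make no claim about numerical conditioning. Integrality is also essential. On a grid of $N$ births and $N$ later deaths there are $N^2$ multiplicities and only $2kN$ jump equations. So no finite family determines all diagrams with real multiplicities.

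We close with three questions.

- **Q1.** For fixed $k\ge2$, does $\alpha^*(k,n)$ tend to zero as $n\to\infty$? Theorem 4(b) proves decay only for smooth weights.
- **Q2.** Can the unperturbed Betti curve, or the unperturbed life curve, belong to a complete pair of continuous weights?
- **Q3.** Normalized curves cannot see a common factor in the multiplicities. How many of them determine a diagram up to that factor? By Remark 1, one positive weight is not enough.
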